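# On the Price of Unknown Bounds in the Minimax Regret Estimation of Restricted Normal Means

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider $n$ independent normal observations with known common variance, whose means satisfy $|\theta_i|\le c_i$. Under squared error loss we measure regret against the ideal coordinatewise linear shrinker, and ask how closely the minimax regret for known bounds can be approached when the bounds are unknown. We construct an estimator which attains four times the minimax regret, plus an absolute constant, for all nonincreasing bounds at once. The factor four is best possible. For a fixed factor $a\in(1,4)$, the smallest additive term is of order $\log n$. For bounds $Ci^{-\alpha}$ with unknown $C,\alpha\ge0$ it is asymptotically $b(a)\log\log\log n$, where $b(a)=4/a$ for $a\le2$ and $b(a)=4-a$ for $a\ge2$. For band-limited or geometric bounds it is asymptotically $b(a)\log\log n$.

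The results carry over to orthogonal series regression. For nonincreasing bounds, the maximal regret of the best soft threshold rule which knows the bounds is attainable without them, up to a factor $1+\varepsilon$ and a bounded additive term.

**AMS subject classifications:** Primary 62C20; secondary 62G08.

**Key words:** Bounded normal mean, minimax regret, hyperrectangle, adaptation, soft thresholding, orthogonal series estimation.

## 1 Introduction

Suppose that the data are

$$y_i=\theta_i+z_i\qquad(i=1,\dots,n),\tag{1}$$

with independent standard normal errors $z_i$, and that the mean lies in a hyperrectangle

$$\Theta(c)=\{\theta:\ |\theta_i|\le c_i,\ i=1,\dots,n\}.$$

If $\theta_i$ were known, the best multiple of $y_i$ would have mean squared error $u(\theta_i)$, where $u(\tau)=\tau^2/(1+\tau^2)$; see Donoho & Johnstone (1994). The regret and the maximal regret of an estimator $\hat\theta$ are

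$$\mathrm{reg}(\hat\theta,\theta)=E_\theta\|\hat\theta-\theta\|^2-\sum_i u(\theta_i),\qquad \mathrm{Reg}(\hat\theta,c)=\sup_{\theta\in\Theta(c)}\mathrm{reg}(\hat\theta,\theta).\tag{2}$$

Droge (1998) and Magnus (2002) studied this criterion for unrestricted means. Droge (2002) found the linear and soft threshold rules which minimize the maximal regret for given $c$, and applied them to regression with $c_i=Ci^{-\alpha}$. His simulations show that the outcome depends strongly on $\alpha$. He identifies the choice of this exponent as the remaining difficulty, and recommends soft thresholding because it is less sensitive to that choice.

In this paper we determine how far these results can be improved by dropping the knowledge of $c$. The standard of comparison is the minimax regret over all estimators which know $c$, and the lower bounds apply to all estimators. Section 2 shows that, for nonincreasing bounds, a factor four can be reached at a bounded additive cost and that no smaller factor can. For three parametric families of bounds, including Droge's, we find the exact asymptotic cost of every fixed factor strictly between one and four.

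Section 3 gives the consequences for nonparametric regression. The proofs are collected in the Appendix.

## 2 Adaptive minimax regret shrinkage

Throughout, $K$ and $\kappa$ are positive absolute constants, and $K_\varepsilon$ depends only on $\varepsilon\in(0,1]$. The values of $K$ and $K_\varepsilon$ may change from line to line. We assume $n\ge2$.

### 2.1 Known bounds

For a single observation with mean in $[-x,x]$, let $\rho(x)$ be the minimax regret over all estimators. Let $\rho_L(x)$ and $\rho_S(x)$ be the corresponding values over the linear rules and over the soft threshold rules $\mathrm{sgn}(y)(|y|-\lambda)_+$, $\lambda\in[0,\infty]$. Theorem 1 of Droge (2002) states that

$$\rho_L(x)=\{1-(1+x^2)^{-1/2}\}^2.\tag{3}$$

We write

$$\mathcal R(c)=\inf_{\hat\theta}\mathrm{Reg}(\hat\theta,c),\qquad \mathcal R_S(c)=\sum_i\rho_S(c_i).$$

Thus $\mathcal R_S(c)$ is the maximal regret of Droge's soft threshold estimator when the bounds are specified correctly. We need only the following properties of the scalar problem.

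**Lemma 1.**

*(i) The function $\rho$ is nondecreasing and at most 1. Put $\rho(\infty)=\lim_{x\to\infty}\rho(x)$. For each $x\in[0,\infty]$ there is a scalar rule $\delta_x$ with regret at most $\rho(x)$ at all real $\tau$ with $|\tau|\le x$. Moreover, $\mathcal R(c)=\sum_i\rho(c_i)$.*

*(ii) We have $\kappa\min(x^4,1)\le\rho(x)\le x^4/4$. For $x\le1$,*

$$\rho(x)\ge x^4/4-Kx^6,\qquad x^4-Kx^{11/2}\le\rho_S(x)\le x^4 .$$

*(iii) For $t\ge1$, $\rho(tx)\le t^2\rho(x)+t^2(t^2-1)u(x)^2$. For $x\le x'$, $\rho(x')-\rho(x)\le x'^4-x^4$.*

### 2.2 The price of adaptation

Suppose that $c$ is only known to belong to a family $\mathcal C$. For a factor $a\ge1$, define the price of adaptation by

$$\Delta_n(a,\mathcal C)=\inf_{\hat\theta}\sup_{c\in\mathcal C}\{\mathrm{Reg}(\hat\theta,c)-a\mathcal R(c)\}.\tag{4}$$

We consider the family $\mathcal M$ of all bounds $c_1\ge\dots\ge c_n\ge0$ and three subfamilies, in each of which $C\ge0$ is arbitrary:

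$$\begin{aligned}
\mathcal P:&\quad c_i=Ci^{-\alpha},&&\alpha\ge0&&\text{(power bounds)},\\
\mathcal B:&\quad c_i=C\,I\{i\le k\},&&1\le k\le n&&\text{(band-limited bounds)},\\
\mathcal G:&\quad c_i=Cq^{i-1},&&0\le q\le1&&\text{(geometric bounds)}.
\end{aligned}$$

Adaptation is well understood when the criterion is the maximal risk. Efromovich & Pinsker (1984), Cavalier & Tsybakov (2001) and Zhang (2005) attain the minimax risk up to a factor $1+o(1)$ over large collections of smoothness classes. Such statements do not control (4). For small bounds the minimax risk is of order $\sum c_i^2$ (Donoho et al., 1990), whereas $\mathcal R(c)$ is only of order $\sum c_i^4$.

Additive oracle inequalities for ordered linear smoothers are closer to our problem. The remainder of Kneip (1994) was reduced to a logarithm of the oracle risk by Chernousova et al. (2013), and to a constant by Bellec & Yang (2019). The latter also obtain a remainder of order $1+\log N$ for a union of $N$ ordered families. These inequalities compare with linear rules. They provide neither a lower bound for (4) nor its constant.

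Iterated logarithms are familiar from adaptive signal detection; see Spokoiny (1996) and Ingster & Suslina (2003). Our treatment of the parametric families uses their idea of many nearly orthogonal alternatives.

### 2.3 Upper and lower bounds

We begin with arbitrary nonincreasing bounds.

**Theorem 1.**

*(i) For each $\varepsilon\in(0,1]$ and $n$ there is an estimator $\hat\theta$ such that, for all $c\in\mathcal M$ and $0\le k\le n$,*

$$\mathrm{Reg}(\hat\theta,c)\le(1+\varepsilon)\sum_{i\le k}\rho(c_i)+\sum_{i>k}c_i^4+K_\varepsilon\log(k+2).\tag{5}$$

*The same estimator satisfies, for all $c\in\mathcal M$,*

$$\mathrm{Reg}(\hat\theta,c)\le\min\{4\mathcal R(c),\,(1+2\varepsilon)\mathcal R_S(c)\}+K_\varepsilon .\tag{6}$$

*(ii) For each fixed $a\in[1,4)$, $\liminf_n\Delta_n(a,\mathcal M)/\log n>0$.*

For the parametric families the loss can be described exactly. Put

$$\ell=\ell_n=\begin{cases}\log\log\log n&\text{for }\mathcal P,\\ \log\log n&\text{for }\mathcal B,\ \mathcal G,\end{cases}
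\qquad
g(r)=\begin{cases}4r&0\le r\le1,\\ 4\sqrt r&1\le r\le16,\\ r&r\ge16.\end{cases}$$

**Theorem 2.** *Let $\mathcal C$ be $\mathcal P$, $\mathcal B$ or $\mathcal G$, and let $n\to\infty$.*

*(i) For each fixed $r>0$,*

$$\inf_{\hat\theta}\ \sup_{c\in\mathcal C:\ \mathcal R(c)\le r\ell}\mathrm{Reg}(\hat\theta,c)=\{g(r)+o(1)\}\,\ell .$$

*(ii) There are estimators $\hat\theta_n$ and numbers $\eta_n\to0$ such that, simultaneously for all $c\in\mathcal C$,*

$$\mathrm{Reg}(\hat\theta_n,c)\le(1+\eta_n)\,\ell\,g(\mathcal R(c)/\ell)+\eta_n\ell .$$

There are thus two transitions. Ignorance of the bounds multiplies the regret by four when $r\le1$, by $4/\sqrt r$ when $1\le r\le16$, and by one when $r\ge16$. For the price (4) we obtain the following.

**Corollary 1.** *For $a\ge4$, $\Delta_n(a,\mathcal C)$ is bounded in $n$ for all four families. For fixed $a\in(1,4)$, as $n\to\infty$,*

$$\begin{aligned}
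\Delta_n(a,\mathcal P)&\sim b(a)\log\log\log n,\\
\Delta_n(a,\mathcal B)\sim\Delta_n(a,\mathcal G)&\sim b(a)\log\log n,\\
\Delta_n(a,\mathcal M)&\asymp\log n,
\end{aligned}
\qquad\text{where}\quad b(a)=\begin{cases}4/a&1<a\le2,\\4-a&2\le a<4.\end{cases}$$

*The same statements hold if $\mathcal R(c)$ in (4) is replaced by $\sum_i\rho_L(c_i)$ or by $\sum_i\min\{\rho_L(c_i),\rho_S(c_i)\}$.*

The last two sums are the maximal regrets of the linear and the combined estimator of Droge (2002).

### 2.4 Discussion

The constants have a simple informal explanation. Let the bounds be small and put $Q=\sum c_i^4$. A linear rule with small weights $w_i$ has regret close to $\sum(w_i-\theta_i^2)^2$. Knowing $c$, one takes $w_i=c_i^2/2$ and pays $Q/4$, whereas the zero estimator pays $Q$.

Without knowing $c$, one can afford to leave zero only after detecting a signal among roughly $e^\ell$ nearly orthogonal shapes. Suppose that a fraction $p$ of the means lie on their bounds and the others vanish. This signal is undetectable when $p^2Q<4\ell$, and ignoring it costs $pQ$. Maximizing over $p\le1$ gives the first two branches of $g$.

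Inequality (6) complements Droge's recommendation. For small bounds, soft thresholding already loses the factor four, and at that level of performance the bounds need not be specified at all.

For $a=1$ exactly, Theorem 2 gives $\Delta_n(1,\mathcal C)\ge(4-o(1))\ell$. We obtain the matching upper bound only with the factor $1+o(1)$ in place of 1. Our estimators serve to establish attainability, and we have optimized neither $K_\varepsilon$ nor the computational cost.

## 3 Application to nonparametric regression

### 3.1 Model and methods

Let $f$ be observed at $n$ fixed design points with independent $N(0,\sigma^2)$ errors, where $\sigma$ is known. Expand $f$ in a basis which is orthonormal for the counting measure on the design. Let $\mathcal F(C,\alpha)$ consist of the functions whose $i$th coefficient is at most $Ci^{-\alpha}$ in absolute value.

Following Droge (2002), we use as loss the sum of squared errors at the design points, divided by $n\sigma^2$. Let $\bar r(\hat f;C,\alpha)$ be the maximal regret of $\hat f$ over $\mathcal F(C,\alpha)$, and $\bar r^*(C,\alpha)$ its infimum over all estimators. The empirical coefficients, divided by $\sigma$, follow model (1), so that

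$$\bar r^*(C,\alpha)=n^{-1}\sum_i\rho(Ci^{-\alpha}/\sigma).$$

**Corollary 2.**

*(i) Put $H_n(\alpha)=1+\min\{\log n,\,|4\alpha-1|^{-1}\}$. For each $\varepsilon\in(0,1]$ and $n$ there is an estimator $\hat f$ such that, for all $C,\alpha\ge0$,*

$$\bar r(\hat f;C,\alpha)\le(1+\varepsilon)\,\bar r^*(C,\alpha)+\frac{K_\varepsilon}{n}\log\{2+\log H_n(\alpha)\}.$$

*(ii) For fixed $a\in(1,4)$,*

$$\inf_{\hat f}\sup_{C,\alpha\ge0}\{\bar r(\hat f;C,\alpha)-a\,\bar r^*(C,\alpha)\}\sim b(a)\,\frac{\log\log\log n}{n}.$$

### 3.2 Some examples

(I) The simulations of Droge (2002) use $\alpha\in\{0,\frac12,1,\frac32,2\}$. For $\alpha=0$ and all $\alpha\ge\frac12$ we have $H_n(\alpha)\le2$. One estimator therefore attains $(1+\varepsilon)\bar r^*+K_\varepsilon/n$ for all these exponents and all $C$.

(II) The hyperrectangles in our lower bound for $\mathcal P$ have $\alpha=\frac14+o(1)$. Part (ii) thus remains true when $\alpha$ is known to lie in a fixed neighbourhood of $\frac14$. By part (i), the price is $O(1/n)$ when such a neighbourhood is excluded.

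## Appendix

Let $\nu_{x,p}$ be the prior with mass $1-p$ at 0 and mass $p/2$ at each of $\pm x$. Its marginal likelihood ratio with respect to $N(0,1)$ and its posterior mean are

$$L(y)=1-p+pe^{-x^2/2}\cosh(xy),\qquad d(y)=L'(y)/L(y).\tag{A1}$$

We shall also use the identity

$$t^2u(\tau/t)-u(\tau)=(t^2-1)\,u(\tau)\,u(\tau/t).\tag{A2}$$

**Proof of Lemma 1.** *(i).* Monotonicity is clear, and $\rho\le1$ follows from (3). Choose rules $\delta^{(m)}$ with regret at most $\rho(x)+1/m$ on $|\tau|\le\min(x,m)$. Their risks at zero are bounded, so they are bounded in $L^2$ of the standard normal law. By weak compactness and Mazur's lemma, suitable convex combinations of their tails converge almost everywhere. Convexity and Fatou's lemma show that the limit can serve as $\delta_x$.

Coordinatewise application gives $\mathcal R(c)\le\sum\rho(c_i)$. By the minimax theorem for a compact interval, $\rho(c_i)$ is the supremum of the Bayes regrets of priors on $[-c_i,c_i]$. Bayes regrets add under product priors, which gives equality.

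*(ii).* The bound $\rho(x)\le x^4/4$ follows from (3). In (A1) we have $L\ge e^{-x^2/2}$ and $E_0L'^2=p^2x^2\sinh(x^2)$. The Bayes risk equals $px^2-E_0(L'^2/L)$. Taking $p=1/2$, we get for $x\le1$

$$\rho(x)\ge\frac{x^4}{2(1+x^2)}-\frac{x^2}{4}e^{x^2/2}\sinh(x^2)\ge\frac{x^4}4-Kx^6 .$$

Together with monotonicity, this implies $\rho(x)\ge\kappa\min(x^4,1)$.

The threshold $\lambda=\infty$ shows that $\rho_S(x)\le x^4$. Consider any threshold with maximal regret at most $x^4$, and let $\bar\Phi$ be the standard normal tail function. The risk at zero gives $\bar\Phi(\lambda+1)\le x^4$. Since $\bar\Phi(\lambda-1)\le K\bar\Phi(\lambda+1)^{7/8}$ for all $\lambda\ge0$, we have for $x\le1$

$$P_x(|y|>\lambda)\le2\bar\Phi(\lambda-1)\le Kx^{7/2}.$$

The regret at $x$ is therefore at least $x^2(1-Kx^{7/2})-u(x)\ge x^4-Kx^{11/2}$.

*(iii).* For $|\tau|\le tx$, add independent noise to obtain $y'\sim N(\tau,t^2)$, and use $t\delta_x(y'/t)$, averaged over that noise. Its risk is at most $t^2\{\rho(x)+u(\tau/t)\}$. Now (A2) and $u(tx)\le t^2u(x)$ give the first claim. It implies

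$$\rho(tx)-\rho(x)\le(t^2-1)(\tfrac14+t^2)x^4\le(t^4-1)x^4 .$$

This is the second claim for $x>0$. For $x=0$ use (ii). □

**Two auxiliary results.** The first combines sample splitting by added noise (Nemirovski, 2000) with exponential weighting. By (A2), the added noise costs only a small multiple of the regret, even when the risk is much larger.

**Lemma 2.** *Let $\delta^1,\dots,\delta^N$ be estimators, let $\pi_j>0$ with $\sum\pi_j\le1$, and put $t^2=1+\varepsilon$. There is an estimator $\hat\theta$ such that, for all $\theta$, $c$ and $j$,*

$$E_\theta\|\hat\theta-\theta\|^2\le t^2E_{\theta/t}\|\delta^j-\theta/t\|^2+8\varepsilon^{-1}\log(1/\pi_j),\tag{A3}$$

$$\mathrm{Reg}(\hat\theta,c)\le(1+K\varepsilon)\,\mathrm{Reg}(\delta^j,c)+8\varepsilon^{-1}\log(1/\pi_j).\tag{A4}$$

*Proof.* We use the following result (Leung & Barron, 2006; Dalalyan & Tsybakov, 2008). If $Y\sim N(\theta,s^2I)$ and $f_1,\dots,f_N$ are fixed vectors, then their average with weights proportional to $\pi_j\exp\{-\|Y-f_j\|^2/(4s^2)\}$ has risk at most

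$$\min_j\{\|f_j-\theta\|^2+4s^2\log(1/\pi_j)\}.$$

Let $z'\sim N(0,I)$ be independent of $y$. Then $y'=y+\varepsilon^{1/2}z'$ and $Y=y-\varepsilon^{-1/2}z'$ are independent, with coordinate variances $t^2$ and $1+1/\varepsilon\le2/\varepsilon$. Apply the result conditionally on $y'$ to $f_j=t\delta^j(y'/t)$, and average the resulting estimator over $z'$. This proves (A3).

If $\theta\in\Theta(c)$, then $\theta/t\in\Theta(c)$. By (A2) and Lemma 1,

$$\sum_i\{t^2u(\theta_i/t)-u(\theta_i)\}\le\varepsilon\sum_iu(c_i)^2\le K\varepsilon\mathcal R(c)\le K\varepsilon\,\mathrm{Reg}(\delta^j,c),$$

which gives (A4). □

The second result is a constrained risk inequality in the spirit of Brown & Low (1996), accurate on the scale of the regret.

**Lemma 3.** *Let $S$ be a set of indices with $c_i\le\gamma\le1$ for $i\in S$. Put $Q_S=\sum_{i\in S}c_i^4$, and let $p,s\in(0,1]$. Under the prior $\Pi$, let $\theta_i\sim\nu_{c_i,p}$ independently for $i\in S$, and $\theta_i=0$ otherwise. For an arbitrary estimator put*

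$$R_0=E_0\|\hat\theta_S\|^2,\qquad R_1=E_\Pi\sum_{i\in S}\{(\hat\theta_i-\theta_i)^2-u(\theta_i)\}.$$

*Then $R_1\ge-4Q_S$ and*

$$R_1\ge\frac{pQ_S}{1+\gamma^2}-4Q_S^{1/2}-4Q_S\Big[R_0^s\exp\big\{\big(\tfrac14s(1+s)p^2+K\gamma^2\big)Q_S\big\}\Big]^{1/(2+2s)}.\tag{A5}$$

*Proof.* Let $d$ be the posterior mean of $\theta_S$, and put $Z=\|\hat\theta_S\|^2-2\langle\hat\theta_S,d\rangle$. Then

$$R_1=p\sum_{i\in S}\frac{c_i^4}{1+c_i^2}+E_\Pi Z .$$

By (A1), $|d_i|\le c_i\tanh(c_i|y_i|)\le c_i^2|y_i|$. Since $E_\Pi y_i^4\le10$, Minkowski's inequality gives $(E_\Pi\|d\|^4)^{1/2}\le4Q_S$. The first claim follows from $Z\ge-\|d\|^2$. Outside the event $F=\{\|\hat\theta_S\|>1\}$ we also have $Z\ge-2\|d\|$. Hence

$$E_\Pi Z\ge-4Q_S^{1/2}-4Q_SP_\Pi(F)^{1/2}.$$

To bound $P_\Pi(F)$, write the likelihood ratio of coordinate $i$ as $1+W_i$. Then

$$E_0W_i=0,\qquad E_0W_i^2=p^2\{\cosh(c_i^2)-1\},\qquad |W_i|\le c_i^2(1+y_i^2\cosh y_i).$$

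For $w\ge-1$ we have $(1+w)^{1+s}\le1+(1+s)w+\frac12s(1+s)w^2+K|w|^3$. The joint likelihood ratio $L_S$ therefore satisfies

$$E_0L_S^{1+s}\le\exp\big\{\big(\tfrac14s(1+s)p^2+K\gamma^2\big)Q_S\big\}.$$

Hölder's inequality gives $P_\Pi(F)^{1+s}\le P_0(F)^sE_0L_S^{1+s}$, and Markov's inequality gives $P_0(F)\le R_0$. □

**Proof of Theorem 1.** *(i).* We use geometrically growing blocks, as is usual in blockwise adaptation. Let $t^2=1+\varepsilon$, and choose an integer power $x_\varepsilon\ge1$ of $t$ with $\rho(\infty)\le(1+\varepsilon)\rho(x_\varepsilon)$.

For $1\le k\le n$, call $\infty$ and the integer powers of $t$ in $[k^{-1/4},x_\varepsilon]$ *levels*. Call the nonempty sets $\{i\le k:t^j\le i<t^{j+1}\}$ *blocks*. There are at most $K_\varepsilon\log(k+2)$ of each. The number of nonincreasing maps from $J$ blocks to $J'$ levels is at most $2^{J+J'}$. So there are at most $(k+2)^{K_\varepsilon}$ nonincreasing sequences $(c'_1,\dots,c'_k)$ of levels which are constant on blocks.

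To each such sequence attach the estimator with coordinates $\delta_{c'_i}(y_i)$ for $i\le k$ and 0 for $i>k$. For $k=0$ take the zero estimator. Divide the weight $(k+2)^{-2}$ equally among the estimators belonging to $k$, and let $\hat\theta$ be given by Lemma 2.

Now fix $c\in\mathcal M$ and $k$. For $i\le k$, let $\bar c_i$ be the largest bound in the block of $i$, and let $c_i'$ be the smallest level not below $\bar c_i$. Then

$$\rho(c_i')\le(1+K\varepsilon)\rho(\bar c_i)+1/k .$$

For the lowest level this follows from $\rho(x)\le x^4/4$, and for the level $\infty$ from the choice of $x_\varepsilon$. In all other cases $c_i'\le t\bar c_i$, and Lemma 1 (iii) applies with $u^2\le K\rho$.

We have $\bar c_i\le c_{\lceil i/t\rceil}$. Since $x\mapsto\rho(c_{\lceil x\rceil})$ is nonincreasing,

$$\sum_{i\le k}\rho(\bar c_i)\le\int_0^k\rho(c_{\lceil x/t\rceil})\,dx\le t\sum_{i\le k}\rho(c_i).$$

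Apply (A3) to the estimator attached to $c'$, and subtract $\sum u(\theta_i)$. By (A2), a coordinate $i\le k$ contributes at most $t^2\rho(c'_i)+\varepsilon u(c_i)^2$. A coordinate $i>k$ contributes $\theta_i^2-u(\theta_i)\le c_i^4$. This gives (5) with $K\varepsilon$ in place of $\varepsilon$, and rescaling $\varepsilon$ proves (5).

For (6), let $k$ be the largest index with $c_k\ge k^{-1/5}$, or $k=0$ if there is none. Then $\sum_{i\le k}\rho(c_i)\ge\kappa k^{1/5}$. The last term of (5) is therefore at most $\varepsilon\sum_{i\le k}\rho(c_i)+K_\varepsilon$. For $i>k$, Lemma 1 (ii) gives

$$c_i^4\le\min\{4\rho(c_i),\rho_S(c_i)\}+Ki^{-11/10}.$$

Summing, and using $\rho\le\rho_S$ and $1+2\varepsilon\le4$, we obtain (6).

*(ii).* Choose an integer $B\ge2$ and $\gamma\in(0,1]$ such that

$$a':=\frac{aB}{4(B-1)}<\frac1{1+\gamma^2}.$$

Then choose $Q$ with $Q/(1+\gamma^2)-4Q^{1/2}\ge a'Q+2$. Put $S_j=\{i:B^{j-1}<i\le B^j\}$ and $x_j^4=Q/|S_j|$. We use only those $j\ge1$ with $x_j\le\gamma$ and $B^j\le n$. Their number is $\log_Bn-O(1)$.

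Let the $\omega_j$ be independent Bernoulli variables with mean $\eta$. Set $\theta_i=\pm\omega_jx_j$ on $S_j$, with independent random signs, and $\theta_i=0$ elsewhere. Then $\theta\in\Theta(c)$ for the random $c\in\mathcal M$ given by

$$c_i^4=\sum_j\omega_jx_j^4\,I\{i\le B^j\},$$

and $a\mathcal R(c)\le\frac a4\sum c_i^4=a'Q\sum\omega_j$. Thus $\Delta_n(a,\mathcal M)$ is at least the Bayes regret minus $a'Q\,E\sum\omega_j$.

The Bayes rule treats the blocks separately. In the notation of Lemma 3, with $p=s=1$ and bounds $x_j$ on $S_j$, each block contributes

$$(1-\eta)R_0+\eta(R_1-a'Q).$$

By (A5) there is $R_*>0$, depending only on $a$, such that $R_0\le R_*$ implies $R_1\ge a'Q+1$. The contribution is then at least $\eta$. If $R_0>R_*$, it is at least $(1-\eta)R_*-5Q\eta$. For a sufficiently small $\eta=\eta(a)>0$, every block therefore contributes at least $\eta$. □

**Proof of Theorem 2.** Write $Q=\sum c_i^4$ and $\mathcal R=\mathcal R(c)$.

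*(a) Structure of the families.* In each family, $c_i^4=Ah_i$, where $A\ge0$ is arbitrary and $h\in[0,1]^n$ belongs to one of at most two coordinatewise ordered chains:

$$\begin{aligned}
\mathcal B:&\quad h_i=I\{i\le k\};\\
\mathcal G:&\quad h_i=w^{i-1},\quad 0\le w\le1;\\
\mathcal P:&\quad h_i=i^{-1-\beta},\ \ \beta\ge0,\qquad\text{or}\qquad h_i=i^{-1}(i/n)^\beta,\ \ 0\le\beta\le1 .
\end{aligned}$$

Here $\beta=|4\alpha-1|$. The mass $|h|=\sum h_i$ lies in $[1,D]$, where $D=n$ for $\mathcal B$ and $\mathcal G$, and $D=\sum_{i\le n}1/i$ for $\mathcal P$. In all cases $\log D\sim e^\ell$. In each chain, every integer in $[2,D]$ occurs as a mass, and for each $x>1$ there is a largest element with mass at most $x$.

Two elements of the same chain satisfy $\sum(h_ih_i')^{1/2}\le3|h|$. This is clear for $\mathcal B$. For $\mathcal G$ it follows from $\sum w^{(i-1)/2}\le2\sum w^{i-1}$. For $\mathcal P$, let $H(\beta)$ denote the mass and put $J(\beta)=\int_0^{\log n}e^{-\beta x}dx$. In both chains, comparison with an integral gives

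$$\max\{1,J(\beta)\}\le H(\beta)\le1+J(\beta).\tag{A6}$$

Since $h_i'\le1/i$, the sum in question is at most $H(\beta/2)\le1+2J(\beta)\le3H(\beta)$.

Define unit vectors $v(h)$ by $v(h)_i=(h_i/|h|)^{1/2}$. For $h\le h'$ in one chain we conclude that

$$(|h|/|h'|)^{1/2}\le\langle v(h),v(h')\rangle\le3(|h|/|h'|)^{1/2}.\tag{A7}$$

We also need the following alternative. For every $c\in\mathcal C$,

$$0<Q\le K(2+\mathcal R)^3,\qquad\text{or}\qquad\sum_{i>k}c_i^4\le1\ \text{ for some }k\le K(2+\mathcal R)^2.\tag{A8}$$

To see this, let $k_0$ be the number of bounds exceeding 1. By Lemma 1, both $k_0$ and $\sum_{i>k_0}c_i^4$ are at most $\mathcal R/\kappa$. This settles the cases $k_0=0$ and $k_0=n$, and the family $\mathcal B$.

Otherwise $c_{k_0+1}\le1$. If $\alpha\le1/2$ in $\mathcal P$, or $w^{k_0}\ge1/e$ in $\mathcal G$, then $c_1^4\le(k_0+1)^2$, and the first alternative holds. In the remaining cases, for $i>k_0$,

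$$c_i^4\le\{(k_0+1)/i\}^2\qquad\text{or}\qquad c_i^4\le e^{-(i-k_0-1)/k_0},$$

respectively. The second alternative then holds with $k=\min\{n,(k_0+1)^2\}$.

*(b) A finite sample bound.* We construct an estimator which satisfies, for all $c\in\mathcal C$,

$$\mathrm{Reg}(\hat\theta,c)\le(1+\varepsilon)\mathcal R+K_\varepsilon\log(2+\log|h|).\tag{A9}$$

Suppose that the first alternative in (A8) holds. Put $N=\lceil Q\rceil$ and $j=\lfloor N\log|h|\rfloor+1$. Let $h'$ be the largest element of the chain of $h$ with $|h'|\le e^{j/N}$. Then $h\le h'$ and $|h'|\le e^{1/N}|h|$. Define

$$N'=\lceil A|h'|\rceil,\qquad c_i'^4=N'h_i'/|h'| .$$

We have $c'\ge c$ and $\sum c_i'^4=N'\le Qe^{1/N}+1\le Q+3$. By Lemma 1 (iii), the estimator $(\delta_{c_i'}(y_i))_i$ has maximal regret at most $\mathcal R+3$ on $\Theta(c)$.

This estimator depends only on the chain and on $(j,N,N')$. Only finitely many triples occur, because $\mathcal R\le n$. Give it the weight $\pi=(jNN')^{-2}/18$. These weights sum to less than $1/2$, and

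$$\log(1/\pi)\le K\log(2+\mathcal R)+2\log(1+\log|h|).$$

Give weight $1/2$ to the estimator of Theorem 1. Under the second alternative in (A8), inequality (5) bounds its maximal regret by $(1+\varepsilon)\mathcal R+K_\varepsilon\log(2+\mathcal R)$.

Now apply (A4). Any term $K_\varepsilon\log(2+\mathcal R)$ is at most $\varepsilon\mathcal R$ plus a constant depending on $\varepsilon$. Rescaling $\varepsilon$ gives (A9).

*(c) Many small bounds.* Fix $\Lambda\ge4$. We construct estimators such that

$$\mathrm{Reg}(\hat\theta,c)\le\max\{Q/4,\ \min(Q,2\sqrt{Q\ell})\}+o(\ell),\tag{A10}$$

uniformly over $c\in\mathcal C$ with $|h|\ge\ell^4$ and $Q\le\Lambda\ell$. All error terms in this step are uniform in such $c$ and in $\theta\in\Theta(c)$.

From each chain choose a maximal set of elements with mass at least $\ell^4$ whose logarithmic masses are pairwise at least $1/\ell$ apart. Let $v_1,\dots,v_M$ be the corresponding unit vectors. Then $M=O(\ell e^\ell)$ and $\|v_j\|_\infty\le\ell^{-2}$. Put

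$$X_j=\sum_iv_{ji}(y_i^2-1),$$

and let $\hat\jmath$ maximize $X_j$. The estimator is

$$\hat\theta_i=Tv_{\hat\jmath i}\,y_i,\qquad T=X_{\hat\jmath}\,I\{2\sqrt\ell+2<X_{\hat\jmath}\le2\sqrt{\Lambda\ell}\}.$$

For $\theta\in\Theta(c)$ write

$$\mu=(\theta_i^2)_i,\qquad V=\sqrt Q,\qquad m=\langle v(h),\mu\rangle,\qquad m_j=\langle v_j,\mu\rangle .$$

Since $0\le\mu\le Vv(h)$ coordinatewise,

$$\|\mu\|^2\le Vm,\qquad 0\le m\le V,\qquad 0\le m_j\le V,\qquad\|\mu\|_\infty=O(\ell^{-3/2}).$$

By the first inequality in (A7), some $j^*$ satisfies $\|v_{j^*}-v(h)\|^2\le1/\ell$. Hence $m_{j^*}\ge m-\sqrt\Lambda$.

By the second inequality, the Gram matrix of the vectors from one chain has row sums at most $3\sum_{k\in\mathbb Z}e^{-|k|/(2\ell)}\le15\ell$. It follows that $\sum_jm_j^2\le30\ell\|\mu\|^2$. The deterministic set

$$\mathcal J=\{j:m_j>1\}\cup\{j^*\}$$

therefore has only $O(\ell^2)$ elements.

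Next we control the noise. We have

$$X_j-m_j=\sum_iv_{ji}(z_i^2-1)+2\zeta_j,\qquad\zeta_j=\sum_iv_{ji}\theta_iz_i .$$

Each $\zeta_j$ is centred normal with variance at most $\|\mu\|_\infty$, so $E\max_j|\zeta_j|=O(\ell^{-1/4})$. Lemma 1 of Laurent & Massart (2000) gives, for a nonnegative unit vector $v$ and $x>0$,

$$P\Big(\Big|\sum_iv_i(z_i^2-1)\Big|>2\sqrt x+2\|v\|_\infty x\Big)\le2e^{-x}.$$

Use $x=\ell+2\log\ell$ for all $j$, and $x=3\log\ell$ for $j\in\mathcal J$. On an event $\Omega$ of probability $1-o(1)$ we obtain

$$\max_j|X_j-m_j|\le2\sqrt\ell+1,\qquad\max_{j\in\mathcal J}|X_j-m_j|\le4\sqrt{\log\ell}.\tag{A11}$$

The function $U_j=(\sum_iv_{ji}^2y_i^2)^{1/2}$ is $\ell^{-2}$-Lipschitz in $z$, and $EU_j\le(1+\|\mu\|_\infty)^{1/2}$. Gaussian concentration gives $E\max_j(U_j-EU_j)^2=O(\ell^{-3})$. Consequently $E\max_j(U_j^2-1)_+=o(1)$. Now

$$\|\hat\theta-\theta\|^2-\|\theta\|^2=T^2U_{\hat\jmath}^2-2Tm_{\hat\jmath}-2T\zeta_{\hat\jmath}.$$

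Since $0\le T\le2\sqrt{\Lambda\ell}$ and $\sum\{\theta_i^2-u(\theta_i)\}\le\|\mu\|^2\le Vm$, we get

$$\mathrm{reg}(\hat\theta,\theta)\le E\{Vm+T^2-2Tm_{\hat\jmath}\}+o(\ell).\tag{A12}$$

The integrand is $O(\ell)$, so the complement of $\Omega$ contributes $o(\ell)$. On $\Omega$ we have $X_{\hat\jmath}\ge X_{j^*}\ge m-o(\sqrt\ell)$, and there are two cases.

If $X_{\hat\jmath}\le2\sqrt\ell+2$, then $T=0$ and $m\le\min(V,2\sqrt\ell)+o(\sqrt\ell)$. The integrand in (A12) is at most $\min(Q,2\sqrt{Q\ell})+o(\ell)$.

If $X_{\hat\jmath}>2\sqrt\ell+2$, the first bound in (A11) gives $m_{\hat\jmath}>1$, so that $\hat\jmath\in\mathcal J$. The second bound then gives $X_{\hat\jmath}=m_{\hat\jmath}+o(\sqrt\ell)$. In particular $X_{\hat\jmath}\le2\sqrt{\Lambda\ell}$ for large $n$, and $T=X_{\hat\jmath}$. The integrand equals

$$Vm-T^2+o(\ell)\le Vm-m^2+o(\ell)\le Q/4+o(\ell).$$

This proves (A10).

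*(d) Proof of (ii).* Fix $\varepsilon$, and put $r_\varepsilon=2K_\varepsilon/\varepsilon$ with the constant from (A9). For large $n$ we have $\log(2+\log D)\le2\ell$. If $\mathcal R\ge r_\varepsilon\ell$ or $|h|<\ell^4$, the right side of (A9) is therefore at most $(1+2\varepsilon)\mathcal R+o(\ell)$.

In the remaining case, $\mathcal R\ge\kappa\min(A,1)|h|$ forces $A<1$ for large $n$. Hence $Q\le\mathcal R/\kappa$, and (A10) applies with $\Lambda=\max(4,r_\varepsilon/\kappa)$. Moreover $\sum c_i^6=O(\ell^{-1/2})$, so $Q=4\mathcal R+o(1)$ by Lemma 1. The right side of (A10) thus equals $\ell g(\mathcal R/\ell)+o(\ell)$.

Combine the estimators of (b) and (c) by (A4), with equal weights. Since $g(r)\ge r$, the result has maximal regret at most

$$(1+K\varepsilon)\,\ell g(\mathcal R/\ell)+\varepsilon\ell$$

for all $c\in\mathcal C$ and $n\ge n_0(\varepsilon)$. Letting $\varepsilon$ tend to zero sufficiently slowly proves (ii).

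*(e) Proof of (i).* The upper bound follows from (ii). For the lower bound put $B=\lceil\ell\rceil^4$ and $M=\lfloor\log D/\log B\rfloor$, so that $\log M\sim\ell$. In one chain take the elements with masses $B,B^2,\dots,B^M$, and let $v_1,\dots,v_M$ now denote their unit vectors. Define $c^j\in\mathcal C$ by

$$(c_i^j)^4=4r\ell\,v_{ji}^2 .$$

All these bounds are at most $\gamma=(4r\ell^{-3})^{1/4}$. Lemma 1 gives $r\ell-o(1)\le\mathcal R(c^j)\le r\ell$. This already proves the claim for $r\ge16$.

The sets $S_j=\{i:v_{ji}>v_{ki}\text{ for all }k\ne j\}$ are disjoint. By (A7),

$$\sum_{i\notin S_j}v_{ji}^2\le\sum_{k\ne j}\langle v_j,v_k\rangle\le6\sum_{k\ge1}B^{-k/2}=o(1).$$

Thus $\sum_{i\in S_j}(c_i^j)^4=(4r+o(1))\ell$, uniformly in $j$.

Take any sequence of estimators. Since every hyperrectangle contains 0, we may assume that $E_0\|\hat\theta\|^2\le g(r)\ell$. For some $j$ we then have

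$$R_0=E_0\|\hat\theta_{S_j}\|^2\le g(r)\ell/M=e^{-\ell+o(\ell)}.$$

Fix $0<p<\min(1,r^{-1/2})$ and $s\in(0,1]$ with $(1+s)p^2r<1$. Apply Lemma 3 to $c^j$ and $S_j$. The square bracket in (A5) is at most

$$\exp\big[s\ell\{(1+s)p^2r-1+o(1)\}\big]\to0 .$$

Outside $S_j$ the means vanish under $\Pi$, so those coordinates contribute nonnegative regret. Hence

$$\mathrm{Reg}(\hat\theta,c^j)\ge R_1\ge(4pr-o(1))\ell .$$

Letting $p$ increase to $\min(1,r^{-1/2})$ gives the constant $\min(4r,4\sqrt r)$, which equals $g(r)$ for $r\le16$. □

**Proof of Corollary 1.** The prices are nonnegative because each family contains $c=0$. Boundedness for $a\ge4$ follows from (6). For $\mathcal M$, use (5) with $k=n$, together with Theorem 1 (ii).

For the other families, Theorem 2 (i) gives $\Delta_n(a,\mathcal C)\ge\{g(r)-ar-o(1)\}\ell$ for each $r>0$. Since $a>1$ and $g(r)=r$ for $r\ge16$, Theorem 2 (ii) gives

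$$\Delta_n(a,\mathcal C)\le\Big[\max_{0\le r\le16}\{g(r)-ar\}+o(1)\Big]\ell .$$

The maximum is attained at $r=4/a^2$ if $a\le2$, and at $r=1$ if $2\le a<4$. Its value is $b(a)$.

Both alternative benchmarks lie between $\mathcal R(c)$ and $\frac14\sum c_i^4$. The first inequality preserves the upper bounds. The second preserves the lower bounds, because in both constructions the subtracted benchmark is bounded above by $\frac14\sum c_i^4$. □

**Proof of Corollary 2.** By Parseval's identity, $n\bar r$ is the maximal regret (2) for $c_i=Ci^{-\alpha}/\sigma$. Inequality (A6) gives $|h|\le H_n(\alpha)$, so (i) follows from (A9). Part (ii) is Corollary 1 for $\mathcal P$. The same inequality shows that the shapes in step (e) satisfy $|4\alpha-1|\le1/(B-1)\to0$, as used in Example (II). □

## References

Bellec, P.C. and Yang, D. (2019). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.

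Brown, L.D. and Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524-2535.

Cavalier, L. and Tsybakov, A.B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.* **10**, 247-282.

Chernousova, E., Golubev, Yu. and Krymova, E. (2013). Ordered smoothers with exponential weighting. *Electron. J. Statist.* **7**, 2395-2419.

Dalalyan, A. and Tsybakov, A.B. (2008). Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Machine Learning* **72**, 39-61.

Donoho, D.L. and Johnstone, I.M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425-455.

Donoho, D.L., Liu, R.C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18**, 1416-1437.

Droge, B. (1998). Minimax regret analysis of orthogonal series regression estimation: Selection versus shrinkage. *Biometrika* **85**, 631-643.

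Droge, B. (2002). On the minimax regret estimation of a restricted normal mean, and implications. SFB 373 Discussion Paper 2002,81, Humboldt University Berlin.

Efromovich, S.Yu. and Pinsker, M.S. (1984). Learning algorithm for nonparametric filtering. *Automat. Remote Control* **45**, 1434-1440.

Ingster, Yu.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* **22**, 835-866.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**, 1302-1338.

Leung, G. and Barron, A.R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* **52**, 3396-3410.

Magnus, J.R. (2002). Estimation of the mean of a univariate normal distribution with known variance. *Econometrics J.* **5**, 225-236.

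Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics*, Lecture Notes in Math. **1738**, Springer, Berlin.

Spokoiny, V.G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* **24**, 2477-2498.

Zhang, C.-H. (2005). General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Ann. Statist.* **33**, 54-100.
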